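# Splitting Schemes without Additivity for Set-Valued Mixed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set-valued mixed variational inequalities whose operator $N(Tu,Vu)$ is maximal monotone in each argument but need not be a sum. The only operation allowed is a resolvent step in one argument with the other frozen. We show that the Peaceman–Rachford and Douglas–Rachford schemes can stall on such problems, even in the plane and under strong monotonicity. We then construct an anchored scheme with growing steps. If a solution exists and the oscillation of $N$ in its second argument is bounded, the residual and the distance between the two arguments are $O(1/n)$ after $n$ steps. If the first argument is strongly monotone, the distance to the solution is $O(1/n)$. No Lipschitz condition is needed, and the bounds are dimension-free. Their order is optimal for deterministic methods, already for sums. The upper bounds extend to any finite number of arguments, all but one of bounded oscillation.

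## 1. Introduction

Many set-valued variational inequalities are formulated with an operator $N(w,y)$, where $w\in Tu$ and $y\in Vu$. Shi [1] assumes that $N$ is strongly monotone with respect to $T$ and monotone with respect to $V$, and relates his three-step schemes to splitting methods. These are the hypotheses of operator splitting, except that $N(w,y)$ need not equal $w+y$. The schemes of [1], however, treat both arguments explicitly and rely on Lipschitz conditions. Together with monotonicity, such conditions force single-valuedness; see Liu and Li [2]. This suggests a question: *does splitting need a sum, or is monotonicity in each argument enough?*

For sums the theory is well developed. Lions and Mercier [3] proved convergence of the Douglas–Rachford scheme for every constant step, and Giselsson [4] found sharp linear rates. Under strong monotonicity, decreasing steps give distance $O(1/n)$ to the solution [5, 6]. Without it, Halpern's anchoring [7] gives residual $O(1/n)$ [8, 9]. Woodworth and Srebro [10] proved lower bounds for methods that use resolvents. Recent extensions weaken monotonicity but keep the sum [11, 12]. Non-additive partitions have been used for time integration by Buvoli and Southworth [13].

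For non-additive operators without Lipschitz conditions, the best general rate known to us is that of explicit methods, $n^{-1/2}$. Explicit methods cannot improve on it [14, §3.2]. The proofs for a sum $A+B$ measure the distance to a solution in a variable such as $v+\rho Bv$, which has no meaning for a general $N$.

We answer the question for operators that are maximal monotone in each argument. The convex term $\phi$ is taken independent of the unknown, so the quasi-variational case of [1] is not treated. In Section 3 we show that the Peaceman–Rachford scheme keeps its linear rate when one argument is strongly monotone and Lipschitz. Without the Lipschitz condition, both classical schemes fail. Section 4 contains the main results: for solvable problems with bounded oscillation in the second argument, a new scheme attains the rate $1/n$. Section 5 shows that this order is optimal and treats more arguments.

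Anchoring, and its analysis through consecutive iterates, come from [7, 8, 9, 15]. Regularization as a way of making residuals small is also standard [15, 16]. The new ingredient is Lemma 4.1. It ties the anchor weights to quadratically growing steps, so that the two arguments stay close while the residual falls. We have not optimized the constants.

## 2. Preliminaries

Let $H$ be a real Hilbert space, $g:H\to H$ a bijection, and $\phi:H\to\mathbb R\cup\{+\infty\}$ proper, convex and lower semicontinuous. Consider the problem of finding $u\in H$, $w\in Tu$, $y\in Vu$ such that

$$\langle N(w,y),g(z)-g(u)\rangle+\phi(g(z))-\phi(g(u))\ge0\qquad\forall z\in H.\tag{2.1}$$

Taking $g(u)$ as the unknown reduces (2.1) to the case $g=I$. The term $\phi$ can then be absorbed in either argument. For instance, replace $Tu$ by $Tu\times\partial\phi(u)$ and $N$ by $((w,\eta),y)\mapsto N(w,y)+\eta$.

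We therefore let $W,Y$ be arbitrary sets, with $T:H\to2^W$, $V:H\to2^Y$ and $N:W\times Y\to H$. We consider the problem

$$\text{find } u\in H,\ w\in Tu,\ y\in Vu\ \text{ such that }\ N(w,y)=0.\tag{2.2}$$

Below, $w$ and $y$ always belong to the ranges of $T$ and $V$.

**Assumption 2.1.** For all $w$ and $y$, the operators $u\mapsto N(Tu,y)$ and $v\mapsto N(w,Vv)$ are maximal monotone. Moreover, for some $\alpha\ge0$,

$$\langle N(w,y)-N(w',y),u-u'\rangle\ge\alpha\|u-u'\|^2\qquad(w\in Tu,\ w'\in Tu').$$

**Assumption 2.2.** $\|N(w,y)-N(w,y')\|\le M$ for all $w,y,y'$.

No bound is imposed on the first argument, so it can carry $\partial\phi$. Absorbing $\partial\phi$ preserves maximality whenever the partial operator concerned has full domain, by Rockafellar's sum theorem [17].

A non-additive example is $\sum_iA_i((1-t_i)u+t_iv)$, where $t_i\in[0,1]$ and the $A_i$ are continuous and monotone. Another, on $\mathbb R^d$, has as its $i$th component a continuous function of $(u_i,v_i)$ that is nondecreasing in each variable. Both satisfy Assumption 2.2 when their ingredients are bounded.

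**Definition 2.1.** A *state* is a quadruple $c=(u,w,v,y)$ with $w\in Tu$ and $y\in Vv$. Its *residual* is $r=N(w,y)$. It is *diagonal* if $u=v$.

A *$T$-move* with centre $x$ and step $\tau>0$ replaces $(u,w)$ by $(u',w')$, where

$$w'\in Tu',\qquad u'+\tau N(w',y)=x.$$

A *$V$-move* replaces $(v,y)$ by $(v',y')$, where

$$y'\in Vv',\qquad v'+\tau N(w,y')=x.$$

By Minty's theorem [17], moves exist, and the new point and residual are unique. Any admissible $w'$ or $y'$ may be chosen. Solutions of (2.2) correspond to diagonal states with residual zero.

**Lemma 2.1.** *Let Assumption 2.1 hold and, for (b) and (c), also Assumption 2.2.*

*(a) If a move replaces the point $z$ by $z'$ and the residual $r$ by $r'$, then $\langle r'-r,z'-z\rangle\ge0$.*

*(b) A $V$-move changes the residual by at most $M$ in norm.*

*(c) Any two states satisfy*

$$\langle r-r',u-u'\rangle\ge\alpha\|u-u'\|^2-M\|u-v\|-M\|u'-v'\|.\tag{2.3}$$

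**Proof.** Parts (a) and (b) restate the assumptions. For (c), write $r-r'=[N(w,y)-N(w',y)]+b$, where $b=N(w',y)-N(w',y')$. The bracket contributes at least $\alpha\|u-u'\|^2$. Since $\langle b,v-v'\rangle\ge0$ and $\|b\|\le M$,

$$\langle b,u-u'\rangle\ge\langle b,(u-v)-(u'-v')\rangle\ge-M\|u-v\|-M\|u'-v'\|.\qquad\square$$

For $\alpha>0$ we measure the error of a state by

$$E(c)=\big(\|r\|^2+4\alpha M\|u-v\|\big)^{1/2}.$$

**Lemma 2.2.** *Let Assumptions 2.1 and 2.2 hold with $\alpha>0$, and let $c,c'$ be states.*

*(a) If $c'$ is diagonal, then $\alpha\|u-u'\|\le E(c)+\|r'\|$.*

*(b) In all cases, $\langle r',u'-u\rangle\ge-E(c)^2/(4\alpha)-M\|u'-v'\|$.*

**Proof.** Put $t=\|u-u'\|$ and $s=\|r\|+\|r'\|$. In case (a), (2.3) gives $\alpha t^2\le st+M\|u-v\|$. Hence

$$\alpha t\le(s^2+4\alpha M\|u-v\|)^{1/2}\le E(c)+\|r'\|.$$

For (b), combine (2.3) with $\alpha t^2-\|r\|t\ge-\|r\|^2/(4\alpha)$. $\square$

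## 3. Classical two-step schemes

**Algorithm 3.1.** Given a state and steps $\rho_k>0$, put $x_0=u$. For $k=0,1,\dots$, make a $V$-move if $k$ is even and a $T$-move if $k$ is odd, with step $\rho_k$ and centre $x_k$. Denote the new point by $x_{k+1}$ and the new residual by $r_k$.

For $N(w,y)=w+y$ this is the Peaceman–Rachford scheme. Using the current point $u$ as the centre of every move gives the Douglas–Rachford scheme.

**Theorem 3.1.** *Let Assumption 2.1 hold with $\alpha>0$. Suppose that $Tu\ne\emptyset$ for every $u$, and that*

$$\|N(w,y)-N(w',y)\|\le\ell\|u-u'\|\qquad(w\in Tu,\ w'\in Tu').$$

*Then (2.2) has a unique solution point $u^*$. For every constant step $\rho>0$, Algorithm 3.1 satisfies*

$$\|x_k-u^*\|\le\frac{2\rho\|r_0\|}{1-\theta}\,\theta^{\lceil k/2\rceil},\qquad\theta^2=\frac{1-2\alpha\rho+\rho^2\ell^2}{1+2\alpha\rho+\rho^2\ell^2}.$$

**Proof.** For $k\ge1$ put $b=r_k-r_{k-1}$ and $h=x_{k+1}-x_{k-1}=-\rho(r_k+r_{k-1})$. Then

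$$2\rho\|r_k\|=\|h-\rho b\|,\qquad2\rho\|r_{k-1}\|=\|h+\rho b\|.$$

Move $k$ replaces $x_{k-1}$ by $x_{k+1}$. Thus $\langle h,b\rangle\ge0$, and $\|r_k\|\le\|r_{k-1}\|$.

For odd $k$ we also have $\langle h,b\rangle\ge\alpha\|h\|^2$ and $\|b\|\le\ell\|h\|$. It follows that

$$\alpha\|h+\rho b\|^2\le(1+2\alpha\rho+\rho^2\ell^2)\langle h,b\rangle.$$

Since $\|h-\rho b\|^2=\|h+\rho b\|^2-4\rho\langle h,b\rangle$, we obtain $\|r_k\|\le\theta\|r_{k-1}\|$. Therefore $\|x_{k+1}-x_k\|=\rho\|r_k\|\le\rho\theta^{\lceil k/2\rceil}\|r_0\|$, and $x_k$ converges to some $u^*$ with the stated bound.

Let $(u_k,w_k,v_k,y_k)$ be the state after move $k$, and choose $w^*\in Tu^*$. Then

$$\|N(w^*,y_k)\|\le\|r_k\|+\ell\|u_k-u^*\|\to0,\qquad v_k\to u^*.$$

The graph of the maximal monotone operator $N(w^*,V\cdot)$ is closed, so $0\in N(w^*,Vu^*)$. Adding the two monotonicity inequalities shows that $u\mapsto N(Tu,Vu)$ is strongly monotone, which gives uniqueness. $\square$

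The factor $\theta$ is the sharp one for sums [4]. Without the Lipschitz condition, the analogy with sums breaks down.

**Theorem 3.2.** *For each $\varepsilon\in(0,1]$ there is a problem in $\mathbb R^2$ with solution $0$, satisfying Assumptions 2.1 and 2.2 with $\alpha=1$ and $M=2$, and a diagonal initial state with $\|r\|\le3/2$, having the following property. As long as all steps are at least $\varepsilon^2$, every point produced by the Peaceman–Rachford or Douglas–Rachford scheme has second coordinate $-\varepsilon/4$.*

**Proof.** Let $p=(1,0)$ and $q=(1,\varepsilon)$, and write $\operatorname{Sign}=\partial|\cdot|$. Define

$$Tu=\{u\}\times\operatorname{Sign}\langle q,u\rangle\times[-\pi,\pi],\qquad Vv=\{v\}\times[-\pi,\pi],$$

$$N\big((u,\eta,s),(v,t)\big)=u+\eta q+\sigma p.$$

Here $\sigma$ is the sign of $\langle p,u+v\rangle$ if this number is nonzero, and $\sigma=\sin(s+t)$ otherwise. The partial operators are

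$$u\mapsto u+q\operatorname{Sign}\langle q,u\rangle+p\operatorname{Sign}\langle p,u+v\rangle,\qquad v\mapsto u+\eta q+p\operatorname{Sign}\langle p,u+v\rangle.$$

Both are subdifferentials of finite convex functions. The assumptions therefore hold, and $0$ is the solution.

Put $\bar u=(\varepsilon^2/4,-\varepsilon/4)$ and $\bar v=(-\varepsilon^2/4,-\varepsilon/4)$. Start at $u=v=\bar u$ with $\eta=1/4$. The initial residual is $((5+\varepsilon^2)/4,0)$.

At $(u,v)=(\bar u,\bar v)$ with $\eta=1/4$, the residual is $((1+\varepsilon^2)/4+\sigma,0)$. By varying $s$ alone, or $t$ alone, it takes every value in $S=[-\frac12,\frac12]\times\{0\}$. If $\rho\ge\varepsilon^2$, then $S$ contains $0$ and $\pm(\bar u-\bar v)/\rho$.

By uniqueness of the new point, a $V$-move with centre $\bar u$ returns $\bar v$, and a $T$-move with centre $\bar v$ or $\bar u$ returns $\bar u$. In the latter case the second coordinate of the residual vanishes, which forces $\eta=1/4$ again. The claim follows by induction. $\square$

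Thus no constant step guarantees convergence, and averaging the iterates does not help. Steps of order $1/k$, which accelerate splitting for sums [5, 6], can leave an error of order $n^{-1/2}$ after $n$ moves.

## 4. New anchored splitting schemes

In this section Assumptions 2.1 and 2.2 are in force. The basic routine requires $\alpha>0$.

**Algorithm 4.1 (a stage of length $n\ge20$).** Given a state $c$, put $x_0=a=u$ and

$$\lambda=\frac{100}{\alpha n^3},\qquad\tau_k=\lambda(k+1)(k+2).$$

For $k=0,\dots,n-1$, make a $V$-move if $k$ is even and a $T$-move if $k$ is odd, with step $\tau_k$ and centre

$$a+\frac{k+1}{k+3}(x_k-a).$$

Denote the new point by $x_{k+1}$ and the new residual by $r_k$. Return the final state $c^+$.

**Lemma 4.1.** *The output of Algorithm 4.1 satisfies*

$$E(c^+)\le\frac14E(c)+\frac{370M}{n}.\tag{4.1}$$

**Proof.** Write $E=E(c)$ and $\xi_k=x_k-a$. Since $(k+1)/(k+3)=\tau_k/\tau_{k+1}$, we have

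$$\tau_{k+1}\xi_{k+1}=\tau_k\xi_k-\tau_k\tau_{k+1}r_k,\qquad\xi_0=0.\tag{4.2}$$

After move $k$, the two points of the state are $x_k$ and $x_{k+1}$. Put

$$p_k=\tau_k\tau_{k+1}\|r_k\|^2,\qquad h_k=\tau_k\langle r_k,\xi_k\rangle,\qquad P=\max_{k<n}\sqrt{p_k}.$$

*Step 1: the two points stay close.* By (4.2),

$$\tau_k\|\xi_k\|\le\sum_{j<k}\sqrt{\tau_j\tau_{j+1}}\,P\le P\sum_{j=0}^k\tau_j=\frac{k+3}{3}\,\tau_kP.$$

Also $x_{k+1}-x_k=-\frac2{k+3}\xi_k-\tau_kr_k$ and $\tau_k\|r_k\|\le P$. Hence

$$\|x_{k+1}-x_k\|\le\tfrac53P\qquad(k<n).\tag{4.3}$$

*Step 2: consecutive states.* For $k\ge1$ define

$$\omega_k=\frac{\tau_{k+1}}{\tau_{k-1}}-1=\frac{4k+6}{k(k+1)}.$$

This sequence is positive and decreasing. Using (4.2) for the indices $k$ and $k-1$, we obtain

$$x_{k+1}-x_{k-1}=-\tau_k\Big(r_k+r_{k-1}+\frac{\omega_k}{\tau_{k+1}}\xi_k\Big).$$

Move $k$ replaces $x_{k-1}$ by $x_{k+1}$, so Lemma 2.1(a) gives

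$$\|r_k\|^2-\|r_{k-1}\|^2+\frac{\omega_k}{\tau_{k+1}}\langle r_k-r_{k-1},\xi_k\rangle\le0.$$

Multiply by $\tau_k\tau_{k+1}$. By (4.2), $\tau_k\langle r_{k-1},\xi_k\rangle=h_{k-1}-p_{k-1}$. Moreover $\tau_k\tau_{k+1}\|r_{k-1}\|^2=(1+\omega_k)p_{k-1}$. Consequently

$$p_k-p_{k-1}\le-\omega_k(h_k-h_{k-1}).$$

Since $h_0=0$, summation by parts yields

$$p_k\le p_0-\omega_kh_k-\sum_{j=1}^{k-1}(\omega_j-\omega_{j+1})h_j\qquad(1\le k<n).\tag{4.4}$$

*Step 3: comparison with the initial state.* Let

$$\delta=\frac{E^2}{4\alpha}+\frac53MP.$$

Apply Lemma 2.2(b) to $c$ and the state after move $k$, and use (4.3). For even $k$, the first point of that state is $x_k$, so $h_k\ge-\tau_k\delta$. For odd $k$ it is $x_{k+1}$, so

$$h_k-p_k=\tau_{k+1}\langle r_k,\xi_{k+1}\rangle\ge-\tau_{k+1}\delta.$$

In both cases $h_k\ge-\tau_{k+1}\delta$. Inserting this in (4.4) and rearranging, we find

$$p_k\le p_0+\delta\Big(\omega_1\tau_2+\sum_{j=2}^k\omega_j(\tau_{j+1}-\tau_j)\Big).$$

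Here $\omega_1\tau_2=60\lambda$, and for $j\ge2$,

$$\omega_j(\tau_{j+1}-\tau_j)=4\lambda\,\frac{2j+3}{j}\cdot\frac{j+2}{j+1}\le19\lambda.$$

For $k<n$, the bracket is therefore at most $(19n+22)\lambda\le21\lambda n$. By Lemma 2.1(b), $p_0=12\lambda^2\|r_0\|^2\le12\lambda^2(E+M)^2$. Thus

$$P^2\le12\lambda^2(E+M)^2+\frac{21\lambda nE^2}{4\alpha}+35\lambda nMP.\tag{4.5}$$

*Step 4: conclusion.* Put $Q=P/(\lambda n^2)$. Since $\alpha\lambda n^3=100$, inequality (4.5) becomes

$$Q^2\le\frac{12(E+M)^2}{n^4}+\frac{21E^2}{400}+\frac{35M}{n}Q.$$

As $n\ge20$, this implies

$$Q\le\frac{\sqrt{12}\,(E+M)}{n^2}+\frac{\sqrt{21}}{20}E+\frac{35M}n\le\frac E4+\frac{36M}n.$$

We have $\tau_{n-1}\tau_n\ge\lambda^2n^4$, so $\|r_{n-1}\|\le Q$. By (4.3), $\|x_n-x_{n-1}\|\le500Q/(3\alpha n)$. Therefore

$$E(c^+)^2\le Q^2+\frac{2000M}{3n}Q\le\Big(Q+\frac{1000M}{3n}\Big)^2,$$

and (4.1) follows. $\square$

**Algorithm 4.2 (strongly monotone case).** Start from a diagonal state $c^0$ with residual $r^0$. For $j=0,1,\dots$, obtain $c^{j+1}$ from $c^j$ by a stage of length $20\cdot2^j$.

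The *output after $n$ moves* is the last $c^j$ computed within those moves. Since $j$ stages use $20(2^j-1)$ moves, its index satisfies

$$2^{-j}\le40/n.\tag{4.6}$$

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold with $\alpha>0$, and let $u^*$ solve (2.2). The output $c=(u,w,v,y)$ of Algorithm 4.2 after $n\ge1$ moves satisfies*

$$\alpha\|u-u^*\|\le E(c)\le\frac{2960M}{n}+\frac{1600\|r^0\|}{n^2}.$$

**Proof.** By Lemma 4.1, $E(c^{j+1})\le\frac14E(c^j)+18.5\,M2^{-j}$. Induction gives

$$E(c^j)\le4^{-j}\|r^0\|+74M2^{-j}.$$

Now apply (4.6) and Lemma 2.2(a). $\square$

We next remove strong monotonicity.

**Algorithm 4.3 (monotone case).** Choose $\rho>0$ and a diagonal state $c^0$ at a point $u^0$, with residual $r^0$. Put $\alpha_j=2^{-j}/\rho$. Obtain $c^{j+1}$ from $c^j$ by a stage of length $20\cdot2^j$, with $\alpha=\alpha_j$, for the operator

$$N_j((u,w),y)=N(w,y)+\alpha_j(u-u^0),\qquad w\in Tu.$$

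The operator $N_j$ satisfies Assumptions 2.1 and 2.2 with $\alpha_j$ and $M$. Each move for $N_j$ is one move for $N$ with a modified centre and step. Neither Algorithm 4.2 nor Algorithm 4.3 uses the value of $M$.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let Assumptions 2.1 and 2.2 hold with $\alpha=0$, and let $u^*$ solve (2.2). Let $L>0$ satisfy*

$$L\ge\max\{\|r^0\|,\ M,\ \|u^0-u^*\|/\rho\}.$$

*Then the output of Algorithm 4.3 after $n\ge1$ moves satisfies*

$$\|N(w,y)\|\le\frac{CL}{n},\qquad\|u-v\|\le\frac{C\rho L}{n},\qquad\|u-u^0\|\le C\rho L.$$

**Proof.** Assumption 2.2 also holds with $L$ in place of $M$. Let $E_j$ be the corresponding error for $N_j$:

$$E_j(c)^2=\|N(w,y)+\alpha_j(u-u^0)\|^2+4\alpha_jL\|u-v\|.$$

The solution state has $N_j$-residual $\alpha_j(u^*-u^0)$, whose norm is at most $2^{-j}L$. Lemma 2.2(a) and the triangle inequality give, for every state,

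$$\alpha_j\|u-u^0\|\le E_j(c)+2\cdot2^{-j}L.\tag{4.7}$$

Since $\alpha_{j+1}=\alpha_j/2$, it follows that

$$E_{j+1}(c)\le E_j(c)+\tfrac12\alpha_j\|u-u^0\|\le\tfrac32E_j(c)+2^{-j}L.$$

Put $f_j=E_j(c^j)$. Combining the last inequality with Lemma 4.1, we obtain

$$f_{j+1}\le\tfrac38f_j+28.75\,L2^{-j},\qquad f_0\le L.$$

By induction, $f_j\le230L2^{-j}$. For the state $c^j$, inequality (4.7) and the definition of $E_j$ now give

$$\|u-u^0\|\le232\rho L,\qquad\|N(w,y)\|\le462L2^{-j},\qquad\|u-v\|\le\frac{f_j^2}{4\alpha_jL}\le115^2\rho L2^{-j}.$$

An application of (4.6) completes the proof. $\square$

**Remark 4.1.** By (2.3), all $w'\in Tz$ and $y'\in Vz$ satisfy

$$\langle N(w',y'),u-z\rangle\le\|N(w,y)\|\,\|u-z\|+M\|u-v\|.$$

Theorem 4.2 therefore also bounds the Minty gap of the single point $u$ by $O(1/n)$ on every bounded set.

## 5. Optimality and further arguments

The following lower bound adapts the construction of Woodworth and Srebro [10]. We include the proof because our error measures differ from theirs.

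**Theorem 5.1.** *Let $M,\alpha>0$ and $\dim H\ge3n+3$. Consider a deterministic method that receives a diagonal state at $0$, makes $n$ moves and outputs a point $u$. There is a problem with $N(w,y)=w+y$, satisfying Assumptions 2.1 and 2.2 and $\|r^0\|\le M$, for which*

$$\|u-u^*\|\ge\frac{M}{6\alpha(n+1)}.$$

*Given instead $M,D>0$, there is such a problem with $\|u^*\|=D$ for which every state with first point $u$ satisfies*

$$\frac{\|N(w,y)\|}{M}+\frac{\|u-v\|}{D}\ge\frac1{8(n+1)}.$$

**Proof.** Put $s=2n+2$ and $b=M/(2\sqrt s)$. For orthonormal vectors $e_1,\dots,e_s$, let $T=\partial f_1$ and $V=\partial f_2$, where

$$f_1(z)=\frac\alpha2\|z\|^2-b\langle z,e_1\rangle+b\sum_{i<s,\ i\text{ odd}}|\langle z,e_i-e_{i+1}\rangle|,$$

$$f_2(z)=b\sum_{i<s,\ i\text{ even}}|\langle z,e_i-e_{i+1}\rangle|.$$

The elements of $Vz$ have norm at most $M/2$. Take $w=-be_1$ and $y=0$ in the initial state. The solution is $u^*=\frac b{\alpha s}\sum_ie_i$, as one checks by choosing the subgradient $1-i/s$ for the $i$th absolute value. Thus $\|u^*\|=M/(2\alpha s)$.

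Move number $t\ge1$ is determined by a resolvent of $T$ or $V$ at a point $z_t$ known to the method. Fix $e_1$. Once $z_t$ is determined, choose $e_{t+1}$ orthogonal to $z_1,\dots,z_t,e_1,\dots,e_t$, and require the same orthogonality of all later vectors.

Each resolvent decouples over the orthogonal planes $\operatorname{span}\{e_i,e_{i+1}\}$ of the relevant parity. The point $z_t$ has no component in the planes with $i\ge t+1$, so the corresponding absolute values do not affect the answer. The answer thus depends only on $e_1,\dots,e_{t+1}$, and the construction is consistent.

Finally, choose $e_{n+2},\dots,e_s$ orthogonal also to the output $u$. Then $\|u-u^*\|\ge\|u^*\|/\sqrt2$, which proves the first claim.

For the second claim take $\alpha=M/(2sD)$. Dividing (2.3) by $\|u-u^*\|^2\ge D^2/2$ gives

$$\frac{M}{2sD}\le\frac{\sqrt2\,\|N(w,y)\|}{D}+\frac{2M\|u-v\|}{D^2},$$

and the claim follows. $\square$

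Hence Theorem 4.1, and Theorem 4.2 with $\rho=D/M$, are optimal up to absolute constants on the class with $\|r^0\|\le M$.

Now let $N(w_1,\dots,w_m)$ have $m\ge2$ arguments, with $w_i\in T_iu_i$. Suppose that each partial operator is maximal monotone, that the first is $\alpha$-strongly monotone for some $\alpha\ge0$, and that changing $w_i$ changes $N$ by at most $M_i$ for $i\ge2$. We adapt the familiar product-space reformulation [18], using increments of $N$ in place of the missing summands.

**Theorem 5.2.** *Under these hypotheses, Theorems 4.1 and 4.2 hold for the states and moves defined below, with*

$$M^2=(m-1)\sum_{i\ge2}M_i^2.$$

*Here $\|u-v\|^2$ means the average of $\|u-v_i\|^2$ over $i\ge2$, and each move uses at most $m-1$ partial resolvents.*

**Proof.** Give $X=H^{m-1}$, indexed by $i=2,\dots,m$, the averaged inner product. Identify $H$ with the constant vectors. A state consists of points $u\in H$ and $v\in X$, selections $w_1\in T_1u$ and $w_i\in T_iv_i$, and a residual $r\in X$ whose mean is $N(w_1,\dots,w_m)$. In particular, $\|N(w_1,\dots,w_m)\|\le\|r\|$. The initial state and the solution state are given constant residuals.

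A $T$-move with centre $x\in X$ finds $u'$ and $w_1'\in T_1u'$ such that $u'+\tau N(w_1',w_2,\dots,w_m)$ is the mean of $x$. It then sets $r'=(x-u')/\tau$.

A $V$-move updates the arguments $i=2,\dots,m$ in turn. Let $\nu_{i-1}$ and $\nu_i$ be the values of $N$ before and after update $i$. This update solves

$$v_i'+\tau r_i'=x_i,\qquad r_i'=r_i+(m-1)(\nu_i-\nu_{i-1}),$$

which requires one partial resolvent. Both kinds of move preserve the condition on the mean of $r$.

It suffices to verify Lemma 2.1 in $X$, since Lemma 2.2 and Section 4 use nothing else about states and moves. For a $T$-move, part (a) is monotonicity in the first argument, because $u'-u$ is a constant vector. For a $V$-move,

$$\langle r'-r,v'-v\rangle=\sum_{i\ge2}\langle\nu_i-\nu_{i-1},v_i'-v_i\rangle\ge0,\qquad\|r'-r\|^2\le(m-1)\sum_{i\ge2}M_i^2.$$

This proves (a) and (b). For (c), pass from one state to the other by changing one argument at a time. As in Lemma 2.1, this gives

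$$\langle r-r',u-u'\rangle\ge\alpha\|u-u'\|^2-\sum_{i\ge2}M_i\big(\|u-v_i\|+\|u'-v_i'\|\big).$$

The Cauchy–Schwarz inequality now yields (2.3). $\square$

In particular, if $N$ has bounded oscillation in both arguments, taking $m=3$ treats (2.1) with separate resolvents for $\phi$ and for each argument of $N$.
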